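\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tv}[1]{\lVert #1\rVert_{TV}}

\title{Forgetting Before Refining:\\ A Short Proof of Uniform Ergodicity for Logistic Bridging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic Secant-squared Gibbs Sampling (HiSS) moves between isolated modes of a discrete distribution by adding logistic noise, denoising, and refining with a gradient-based sampler. Its main guarantee, due to Mohanty and Zhang, is an explicit rate of uniform ergodicity, derived by estimating every proposal and acceptance probability in the refinement. We give a short proof that estimates none of them: with positive probability the chain has forgotten its starting point before the refinement begins. Two one-line inequalities give a rate that is independent of the step size and of the number of refinement steps, and that needs no smoothness or concavity. The published rate contains a sign error and is false as printed, as we show on a two-point space. Our bound implies the sign-corrected theorem for all parameters. It also implies the printed rate itself once the noise scale is at least $1+4/(LG)$ times the threshold below which that rate is negative, where $LG$ is the number of refinement steps per sample.
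\end{abstract}

\section{Introduction}

Discrete samplers that follow a gradient, such as Gibbs-With-Gradients \citep{grathwohl} and the Discrete Metropolis-Adjusted Langevin Algorithm (DMALA) \citep{zhang}, explore a single mode well but can be slow to leave it. One remedy is to attach a noisy copy of the state and alternate between noising and denoising \citep{chen}. \citet{hiss} developed this idea for discrete spaces. Each sweep of their sampler, HiSS, adds logistic noise of scale $\eta$, proposes a denoised state, applies a Metropolis--Hastings (MH) test, and finishes with $L$ steps of DMALA.

Their main result \citep[Theorem 5.5]{hiss} bounds the total variation error after $k$ iterations by $(1-\epsilon_\alpha)^k$. Every positive transition matrix on a finite set converges geometrically, so the content of this theorem is the explicit constant $\epsilon_\alpha$. Its derivation uses a Taylor expansion of the Langevin proposal, two-sided estimates of two normalizing constants, a convolution estimate, a product over refinement trajectories, and a delayed-acceptance argument for stationarity.

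In this paper we show that all of these steps can be dropped. The noise depends only weakly on the current state, the denoised proposal depends only on the noise, and the MH test has a fixed chance of accepting whatever the current state is. Nothing done afterwards can restore the lost information. Our contributions are these:
\begin{itemize}
\item We prove from first principles that each sweep contracts total variation by a factor $1-e^{-\Omega-\Delta/(2\eta)}$, where $\Omega$ is the oscillation of the energy and $\Delta$ is the $\ell_1$ diameter of the domain (Theorem~\ref{thm:main}).
\item We deduce the theorem of Mohanty and Zhang under its original hypotheses. With the sign of its $1/\eta$ term corrected, it holds for all $\eta$. Exactly as printed, it holds for $\eta$ above an explicit threshold (Theorem~\ref{thm:hiss}).
\item We show that the printed statement cannot hold for all $\eta$, and that the exponent $\Delta/(2\eta)$ in our rate is sharp on a two-point space (Section~\ref{sec:example}).
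\end{itemize}

\section{Related Works}

\paragraph{Convergence of Gradient-Based Discrete Samplers.}
\citet[Lemma 5.3]{pynadath} minorize the discrete Langevin kernel under smoothness and local strong concavity. \citet{edlp} and \citet{hiss} adapt that calculation to samplers with a continuous auxiliary variable. The latter is the only earlier analysis of HiSS that we know of. We take from it the algorithm, the observation that denoising ignores the previous state, and the elementary gradient estimate used to compare constants in Appendix~\ref{app:compare}. We use none of its lemmas or propositions.

\paragraph{Independence Samplers.}
The passage from a minorization to a geometric rate is Doeblin's classical argument; see \citet[Theorem 8]{rr}. Minorizing an MH kernel whose proposal ignores the current state is also classical \citep{tierney,mt}. More recently, \citet{kim} showed that minorizations of a reversible proposal survive the MH correction when the log importance weight has bounded oscillation. Our inequality \eqref{eq:accept} is the simplest instance of these ideas.

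\paragraph{Metropolis-within-Gibbs Samplers.}
\citet{jrr} and \citet{jjn} give general conditions for the uniform and geometric ergodicity of such chains. The closest precedent for our proof is \citet[Section 3.2.1]{jjn}, who minorize a marginal chain by bounding the auxiliary density times the MH kernel under the integral sign. The technique is therefore standard. What we add is that, for HiSS, it can be applied before the refinement, where both factors are explicit.

\section{Preliminaries}

\paragraph{Target Distribution.}
Let $\Theta=\prod_{i=1}^d\Theta_i\subset\mathbb R^d$ be a finite set with at least two points, and let $\pi(x)\propto e^{U(x)}$ on $\Theta$. Write
\[
\Omega=\max_{\Theta}U-\min_{\Theta}U,\qquad
D=\max_{x,y\in\Theta}\|x-y\|,\qquad
\Delta=\max_{x,y\in\Theta}\|x-y\|_1\le\sqrt d\,D,
\]
where $\|\cdot\|$ is the Euclidean norm. Measures on $\Theta$ are row vectors, and $\tv{\mu-\mu'}=\max_{S\subseteq\Theta}|\mu(S)-\mu'(S)|$.

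\paragraph{Logistic Kernel.}
For $\eta>0$, the logistic density on $\mathbb R^d$ is
\[
\varphi(u)=\prod_{i=1}^d\frac1{4\eta}\operatorname{sech}^2\!\Big(\frac{u_i}{2\eta}\Big).
\]

\paragraph{Metropolis--Hastings Kernels.}
Given positive weights $w$ and a positive proposal matrix $q$, the MH kernel $H$ proposes $y\sim q(x,\cdot)$ and accepts with probability $\min\{1,w(y)q(y,x)/(w(x)q(x,y))\}$. For $x\ne y$, the quantity $w(x)H(x,y)=\min\{w(x)q(x,y),w(y)q(y,x)\}$ is symmetric in $x$ and $y$. Hence $wH=w$.

\section{The HiSS Transition Kernel}

\subsection{Joint Distribution}
HiSS pairs the state $x\in\Theta$ with an auxiliary variable $z\in\mathbb R^d$ (denoted $\theta$ and $\theta_a$ by Mohanty and Zhang). Their joint density is
\[
w_z(x)=\pi(x)\varphi(z-x),\qquad\text{so that}\qquad \int w_z(x)\,dz=\pi(x).
\]

\subsection{Sampling Algorithm}
One sweep from $x$ has four steps \citep[Algorithm 1]{hiss}.
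\begin{enumerate}
\item \textbf{Noising.} Draw $z$ with density $\varphi(z-x)$.
\item \textbf{Denoising.} Propose $y$ with probability $r_z(y)=\varphi(z-y)/\sum_{v\in\Theta}\varphi(z-v)$.
\item \textbf{Acceptance.} Apply the MH test for the weights $w_z$. The logistic factors cancel, so the acceptance probability is
\begin{equation}\label{eq:cancel}
\min\Big\{1,\frac{\pi(y)\varphi(z-y)\,r_z(x)}{\pi(x)\varphi(z-x)\,r_z(y)}\Big\}
=\min\big\{1,e^{U(y)-U(x)}\big\}.
\end{equation}
\item \textbf{Refinement.} Holding $z$ fixed, take $L$ steps of DMALA with step size $\alpha>0$. This is the MH kernel for $w_z$ with proposal
\[
q_z(u,v)\propto\exp\Big\{\tfrac12\nabla_u\log w_z(u)^{\top}(v-u)-\tfrac1{2\alpha}\|v-u\|^2\Big\},
\]
where the gradient is that of a differentiable extension of $U$ to $\mathbb R^d$.
\end{enumerate}
Let $K_z$ be the transition matrix of steps 2--3 and $R_z$ that of step 4. One iteration of HiSS consists of $G\ge1$ sweeps, so its transition matrix is
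\begin{equation}\label{eq:kernel}
P=\kappa^G,\qquad \kappa(x,y)=\int\varphi(z-x)\,(K_zR_z)(x,y)\,dz.
\end{equation}

\paragraph{What Is Needed from the Refinement?}
Call a refinement \emph{admissible} if $R_z$ is a stochastic matrix, measurable in $z$, with $w_zR_z=w_z$. Being a power of an MH kernel for $w_z$, step 4 is admissible for every $\alpha$ and $L$. We use no other property of it.

\section{Theoretical Analysis}

We first record the hypotheses of \citet{hiss}. They serve only to express our rate in their constants.

\begin{assumption}\label{as:smooth}
$U\in C^2(\mathbb R^d)$, and $\nabla U$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:concave}
$U$ is $m$-strongly concave on the convex hull of $\Theta$, for some $m>0$.
\end{assumption}

Mohanty and Zhang assume strong concavity near every point. By compactness this implies Assumption~\ref{as:concave}, which is how their constant $m$ is defined.

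\subsection{Convergence for Any Admissible Refinement}

The next two results need neither assumption.

\begin{proposition}\label{prop:inv}
For every admissible refinement, $\pi\kappa=\pi$.
\end{proposition}

\begin{theorem}\label{thm:main}
For every $U:\Theta\to\mathbb R$, every $\eta>0$ and every admissible refinement,
\[
\tv{P^k(x,\cdot)-\pi}\le(1-\delta)^{Gk},\qquad
\delta=\exp\Big\{-\Omega-\frac{\Delta}{2\eta}\Big\},
\]
for all $x\in\Theta$ and $k\ge1$.
\end{theorem}

\subsection{Convergence for HiSS with DMALA}

Let $a\in\Theta$ minimize $\|\nabla U\|$ over $\Theta$, let $L\ge1$, and put
\begin{align*}
A&=\Big(\frac{LG}2+G\Big)\big(MD^2+\|\nabla U(a)\|D\big)+LG\Big(\frac1\alpha-\frac m4\Big)D^2,\\
B&=\big(G\sqrt d\,(3L-2)+LG\big)D.
\end{align*}
Both are positive under the hypotheses below. The constant printed in \citet[Theorem 5.5]{hiss} is
\[
\epsilon_\alpha=e^{-A+B/\eta}.
\]
The plus sign is an error: for $\eta<B/A$ it gives $\epsilon_\alpha>1$, and the claimed bound at $k=1$ is negative. The error enters in the last display of their proof, where the term $-(3\sqrt d+1)LGD/\eta$ changes sign. Part (a) below corrects the sign, and part (b) keeps the constant as printed.

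\begin{theorem}\label{thm:hiss}
Let Assumptions~\ref{as:smooth} and~\ref{as:concave} hold, and let $\alpha<2/M$ and $L,G\ge1$. Then HiSS with DMALA is uniformly ergodic, and for all $x\in\Theta$ and $k\ge1$:
\begin{enumerate}
\item[(a)] $\tv{P^k(x,\cdot)-\pi}\le\big(1-e^{-A-B/\eta}\big)^k$ for every $\eta>0$;
\item[(b)] $\tv{P^k(x,\cdot)-\pi}\le(1-\epsilon_\alpha)^k$ for every $\eta\ge\big(1+\frac4{LG}\big)\frac BA$.
\end{enumerate}
\end{theorem}

Part (a) is stronger than the bound that the original calculation reaches just before the sign changes, which has $3L+2$ in place of $3L-2$ and a further factor $2^{-12G}|\Theta|^{-G}$. For part (b), note that $A\ge LGD^2/\alpha$ because $m\le M$, so $B/A\le\alpha(3\sqrt d+1)/D$. On $\{0,1\}^d$ the printed rate is therefore valid whenever $\eta\ge20\alpha$.

Both $e^{-A\pm B/\eta}$ vanish as $\alpha\to0$, and $e^{-A-B/\eta}$ decays exponentially in $LG$. Theorem~\ref{thm:main} shows that the sampler suffers neither loss: its bound is free of $\alpha$ and $L$, and improves with $G$. All proofs are in Appendix~\ref{app:proofs}.

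\section{A Synthetic Example}\label{sec:example}

Take $\Theta=\{0,1\}$ and $U(x)=-\frac12(x-\frac12)^2$. The target is uniform, both assumptions hold with $M=m=1$, and $\delta=e^{-1/(2\eta)}$.

\begin{proposition}\label{prop:lower}
In this example, for $\eta\le\frac14$ and every admissible refinement,
\[
\tv{P^k(0,\cdot)-\pi}\ge\tfrac12(1-4\delta)^{Gk}.
\]
\end{proposition}

\paragraph{Effect of $\eta$.}
Here the constant $\delta$ of Theorem~\ref{thm:main} is optimal up to a factor of $4$. In particular, the coefficient $\frac12$ of $\Delta/\eta$ cannot be lowered in general.

\paragraph{Why Is a Correction Necessary?}
The printed bound can fail even when $0<\epsilon_\alpha<1$. Set $L=G=1$, $\alpha=1/19$ and $\eta=1/10$. Since $D=1$ and $\|\nabla U(a)\|=\frac12$, we have $A=21$, $B=2$ and $\epsilon_\alpha=e^{-1}$. The printed bound is then less than $0.64^k$. But $4\delta=4e^{-5}<0.03$, so the true distance is at least $\frac12(0.97)^k$, which exceeds $0.64^k$ for every $k\ge2$. Thus the condition in Theorem~\ref{thm:hiss}(b) cannot be relaxed to $\eta>B/A$.

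\section{Conclusion}

\paragraph{Limitations.}
Our constant $\delta$ is a worst-case one and is typically exponentially small in the dimension. Because it holds for every admissible refinement, including none at all, it does not measure the benefit of using gradients. In the window $B/A\le\eta<(1+4/(LG))B/A$ the printed rate can fail, and we do not characterize the instances for which it holds.

\paragraph{Discussion.}
The convergence guarantee for HiSS comes entirely from its noising, denoising and acceptance steps. The refinement only has to preserve the conditional distribution. The same guarantee therefore covers Gibbs-With-Gradients and any other MH refinement targeting that conditional, as well as energies that are not concave.

\appendix

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:inv}}
\begin{proof}
The MH kernel $K_z$ and the refinement $R_z$ both preserve $w_z$. By \eqref{eq:kernel},
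\[
\pi\kappa=\int w_zK_zR_z\,dz=\int w_z\,dz=\pi.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Define $c\in\mathbb R^d$ by $c_i=\frac12(\min\Theta_i+\max\Theta_i)$. As $\Theta$ is a product set, $\|x-c\|_1\le\Delta/2$ for all $x\in\Theta$. Since $|\partial_i\log\varphi(u)|=\eta^{-1}|\tanh(u_i/2\eta)|\le\eta^{-1}$, we get
\begin{equation}\label{eq:noise}
\varphi(z-x)\ge e^{-\Delta/(2\eta)}\varphi(z-c).
\end{equation}
By \eqref{eq:cancel}, every denoised proposal is accepted with probability at least $e^{-\Omega}$. So for all $x,y\in\Theta$, including $y=x$,
\begin{equation}\label{eq:accept}
K_z(x,y)\ge e^{-\Omega}\,r_z(y).
\end{equation}
Substituting \eqref{eq:noise} and \eqref{eq:accept} into \eqref{eq:kernel} gives
\[
\kappa(x,\cdot)\ge\delta\nu,\qquad\text{where}\qquad \nu=\int\varphi(z-c)\,r_zR_z\,dz.
\]
Here $\nu$ is a mixture of probability vectors, hence a probability vector, and it does not depend on $x$.

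We finish with Doeblin's argument. Since $\delta<1$, we can write $\kappa(x,\cdot)=\delta\nu+(1-\delta)Q(x,\cdot)$ with $Q$ stochastic. If the entries of a row vector $\sigma$ sum to zero, then $\sigma\kappa=(1-\delta)\sigma Q$, whose entries again sum to zero. Starting from the point mass at $x$ minus $\pi$, and using $\pi\kappa=\pi$, we obtain
\[
\kappa^j(x,\cdot)-\pi=(1-\delta)^j\big(Q^j(x,\cdot)-\pi Q^j\big).
\]
Two probability vectors are at total variation distance at most $1$. Take $j=Gk$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hiss}}\label{app:compare}
\begin{proof}
If $0<\epsilon\le\delta$, then $(1-\delta)^{Gk}\le(1-\epsilon)^k$. By Theorem~\ref{thm:main}, it suffices to check that each of the two constants is at most $\delta$. Put $n=LG\ge1$.

On the convex hull of $\Theta$ we have $\|\nabla U\|\le\|\nabla U(a)\|+MD$, so $\Omega\le\|\nabla U(a)\|D+MD^2$ by the mean value theorem. The two assumptions force $m\le M$, so $1/\alpha>M/2>m/4$. Hence $A\ge(n/2+1)\Omega$. Also $3L-2\ge L$, so $B\ge n\sqrt d\,D\ge n\Delta$. Therefore
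\begin{equation}\label{eq:compare}
\log\frac1\delta=\Omega+\frac\Delta{2\eta}\le\frac{2A}{n+2}+\frac{B}{2n\eta}.
\end{equation}
The right side is at most $A+B/\eta$, which proves (a).

In (b), the hypothesis says that $B/\eta\le nA/(n+4)$. Then \eqref{eq:compare} gives
\[
\log\frac1\delta+\frac B\eta\le A\Big(\frac2{n+2}+\frac{n+1/2}{n+4}\Big)
=A\Big(1-\frac{3n-2}{2(n+2)(n+4)}\Big)\le A,
\]
that is, $\epsilon_\alpha\le\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
The matrix $T_z=K_zR_z$ preserves $w_z$, so $w_z(0)T_z(0,1)\le w_z(1)$. As $\pi$ is uniform and $T_z(0,1)\le1$, this gives $\varphi(z)T_z(0,1)\le\min\{\varphi(z-1),\varphi(z)\}$. Hence
\[
p:=\kappa(0,1)\le\int_{-\infty}^{1/2}\varphi(z-1)\,dz+\int_{1/2}^{\infty}\varphi(z)\,dz
=\frac2{1+e^{1/(2\eta)}}\le2\delta.
\]
Proposition~\ref{prop:inv} forces $\kappa(1,0)=p$ as well, so $\tv{\kappa^j(0,\cdot)-\pi}=\frac12|1-2p|^j$. For $\eta\le\frac14$ we have $4\delta\le4e^{-2}<1$, and so $1-2p\ge1-4\delta>0$. Take $j=Gk$.
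\end{proof}

\end{document}
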